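\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Calibrated multiaccuracy takes about $\varepsilon^{-(K+3)/2}$ samples, and deterministic predictors can need more}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A predictor that is calibrated and multiaccurate is an omnipredictor, but the number of samples needed to learn one has been unknown, even for binary labels.
For $K$ labels, $e^L$ tests and error $\varepsilon$, we show that it is $\varepsilon^{-(K+3)/2}+L\varepsilon^{-2}$, up to a logarithmic factor.
The best previous exponent was $K+1$, and the case $K=2$ settles a problem of Gibbs and Tibshirani.
We also determine the sample complexity of deterministic predictors up to logarithmic factors.
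It contains the additional term $\varepsilon^{-2}(L/\varepsilon^2)^{(K-1)/(K+1)}$, so randomized predictions can save a polynomial factor for every $K$.
\end{abstract}

\maketitle

\section*{Introduction}

A probabilistic classifier is often trained once and then consulted by many users with different losses.
Two requirements on such a classifier are standard.
Calibration asks that the label have distribution $p$ among the cases that receive the prediction $p$~\cite{FV}.
Multiaccuracy asks that the residual be uncorrelated with every test in a given family~\cite{HKRR,KGZ}.
Together they imply omniprediction: each user who takes the prediction at face value does nearly as well as the best rule in a comparison class~\cite{GKRSW,GHKRW}.
The combination is much stronger than multiaccuracy alone~\cite{CGKR}.

A basic question is how many samples are needed to meet both requirements with error $\varepsilon$.
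For binary labels and a small family of tests, omniprediction alone takes about $\varepsilon^{-2}$ samples~\cite{OKK}, and the stronger requirement of multicalibration takes about $\varepsilon^{-3}$~\cite{CLNR}.
Gibbs and Tibshirani placed calibrated multiaccuracy between $\varepsilon^{-5/2}$ and $\varepsilon^{-3}$ and left the gap as an open problem~\cite[Section 3]{GT}.
For $K$ labels, Hu, Tian and Yang achieved it with about $\varepsilon^{-(K+1)}$ samples~\cite{HTY}.
Their bound has since been improved for the weaker goal of omniprediction with Lipschitz losses~\cite{MCO}.
A second question is whether the predictions must be random, as they are in the constructions of~\cite{OKK,HTY}.
For binary omniprediction and multicalibration, deterministic predictors attain the optimal rates~\cite{GT,NR}.

The exponent $K+1$ comes from calibrating each point of a grid of spacing $\varepsilon$.
To lower it, one must round predictions to far fewer values.
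Rounding to cell means preserves calibration but can damage multiaccuracy, and unbiased rounding to a fixed grid has the opposite defect.
We answer both questions by constructing a rounding that preserves the two properties together.

\section*{Materials and methods}

Fix $K\ge2$ and put $d=K-1$.
A label $Y$ is a vertex $e_1,\dots,e_K$ of the probability simplex $\Delta\subset\mathbb{R}^K$, and $X\in\mathcal{X}$ is a feature.
A predictor draws $P\in\Delta$ from a distribution that depends only on $X$.
It is deterministic if $P$ is a function of $X$.
For a finite family $G$ of tests $g:\mathcal{X}\to[-1,1]^K$, its multiaccuracy error and calibration error are
\[
\MA(P)=\max_{g\in G}\big|\E\langle g(X),Y-P\rangle\big|,\qquad
\ECE(P)=\E\big\|\E[Y\mid P]-P\big\|_1 .
\]
Let $n_{\rm rand}(\varepsilon,L)$ be the least sample size with the following property.
For every $\mathcal{X}$ and every $G$ with $\log|G|\le L$, there is a learner that, from that many independent samples of any distribution, returns with probability at least $2/3$ a predictor with both errors at most $\varepsilon$.
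Define $n_{\rm det}(\varepsilon,L)$ in the same way for deterministic predictors.
In both definitions the learner may use randomness during training.

We write $|\cdot|$ for the Euclidean norm.
Positive constants $c,C$ depend only on $K$, and $\varepsilon$ is sufficiently small in terms of $K$.
We will prove that, for $L\ge1$,
\begin{equation}
\label{eq:rand}
c\Big(\varepsilon^{-(K+3)/2}+\frac{L}{\varepsilon^2}\Big)\le n_{\rm rand}(\varepsilon,L)\le
C\Big(\varepsilon^{-(K+3)/2}\log\frac1\varepsilon+\frac{L}{\varepsilon^2}\Big),
\end{equation}
and that, for $L\ge3\log(1/\varepsilon)$,
\begin{equation}
\label{eq:det}
\frac{cD}{\varepsilon^2\log(1/\varepsilon)}\le n_{\rm det}(\varepsilon,L)\le\frac{CD}{\varepsilon^2}\log^3\frac L\varepsilon,
\qquad
D=\varepsilon^{-d/2}+\Big(\frac L{\varepsilon^2}\Big)^{d/(d+2)}+L .
\end{equation}
This section gives the upper bounds, and the next gives the lower bounds.

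For the upper bounds it suffices to reach error $C\varepsilon$.
We may assume that $G=-G$, which at most doubles $L$.
We may also assume that $\mathcal{X}$ is finite: replacing $x$ by the list of its test values, rounded toward zero to multiples of $\varepsilon$, changes $\MA$ by at most $2\varepsilon$.
The learners use a bounded number of independent batches of about $n$ samples each.
``With high probability'' means with probability at least $0.99$, and each learner relies on fewer than twenty such events.
The standard concentration inequalities used below can be found in~\cite{BLM}.

We begin with the rounding.
Let $H=\{a\in\mathbb{R}^K:\sum_ka_k=0\}$.
For $0<h\le1/2$, put $M=\lceil C_0h^{-d}\rceil$, where $C_0\ge36K$ is so large that the $d$-dimensional set
\[
\Omega=\{z+a:\ z\in\Delta,\ a\in H,\ |a|\le\sqrt K\}
\]
is covered by balls of radius $h$ with centers $c_1,\dots,c_M$.
Let $\psi_1,\dots,\psi_M$ be a continuous partition of unity on $\Omega$ such that $\psi_j(u)=0$ for $|u-c_j|\ge2h$.

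A quantizer consists of sites $m_1,\dots,m_M\in\Delta$ and a probability vector $\kappa(z)\in\mathbb{R}^M$ for each $z\in\Delta$.
It rounds $z$ to $m_j$ with probability $\kappa_j(z)$.
For a finitely supported measure $\nu$ on $\Delta$ of mass at most one, define
\begin{gather*}
A_\nu=\sum_j\Big\|\int\kappa_j(z)(z-m_j)\,d\nu\Big\|_1,\qquad
B_\nu=\int\Big\|z-\sum_j\kappa_j(z)m_j\Big\|_1d\nu,\\
V_\nu=\int\sum_j\kappa_j(z)|z-m_j|^2\,d\nu .
\end{gather*}
These are the bias given the output, the bias given the input, and the mean squared displacement.

To make both biases small, we shift each point before assigning it to a cell.
Give each $z$ in the support of $\nu$ a vector $a_z$ in the unit ball of $H$, and set
\[
\kappa_j(z)=\psi_j(z+a_z),\qquad b_z=z-\sum_j\kappa_j(z)m_j\in H .
\]
With $\Pi$ denoting the projection onto that ball, consider the map
\[
a_z\mapsto\Pi(a_z+b_z),\qquad m_j\mapsto m_j+\int\kappa_j(z)(z-m_j)\,d\nu .
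\]
The new $m_j$ is a convex combination of points of $\Delta$.
The map is therefore a continuous self-map of a finite-dimensional compact convex set, and Brouwer's theorem gives a fixed point.
At this point,
\begin{equation}
\label{eq:fixed}
\int\kappa_j(z)(z-m_j)\,d\nu=0\quad\text{for all }j,\qquad
\langle a_z,b_z\rangle=|b_z|\quad\text{for all }z .
\end{equation}
The first identity allows us to subtract from $a_z$ any vector that depends only on $j$.
Subtracting $c_j-m_j$ and using $\langle u,v\rangle\le|u+v|^2/4$, we obtain
\begin{eqnarray*}
\int|b_z|\,d\nu
&=&\int\sum_j\kappa_j(z)\langle a_z,z-m_j\rangle\,d\nu\\
&=&\int\sum_j\kappa_j(z)\langle a_z-c_j+m_j,\ z-m_j\rangle\,d\nu\\
&\le&\frac14\int\sum_j\kappa_j(z)|z+a_z-c_j|^2\,d\nu\ \le\ h^2 .
\end{eqnarray*}
Eq~(\ref{eq:fixed}) also gives $V_\nu=\int\langle z,b_z\rangle\,d\nu$.
Hence this quantizer satisfies
\begin{equation}
\label{eq:twoway}
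A_\nu=0,\qquad B_\nu\le\sqrt K\,h^2,\qquad V_\nu\le h^2 .
\end{equation}
The coordinate $z+a_z$ is borrowed from Minty's theory of monotone operators~\cite{Mi}.
Fixed-point theorems have been used in a different way for online calibration~\cite{KF,FH}.

The shifts may depend on $z$ in an arbitrary manner, whereas learning requires quantizers with short descriptions.
Move the sites to an $h^2$-net of $\Delta$, after which $A_\nu+B_\nu+V_\nu\le Ch^2$.
For $w=(w_1,\dots,w_M)$ with $w_j\in[-1,1]^K$ and a probability vector $\pi\in\mathbb{R}^M$, put
\[
F_w(z,\pi)=\sum_j\pi_j\big(\langle w_j,z-m_j\rangle+|z-m_j|^2\big)+\Big\|z-\sum_j\pi_jm_j\Big\|_1+h^2|\pi|^2 .
\]
This function is $2h^2$-strongly convex in $\pi$, so it has a unique minimizer $\kappa^w(z)$.
The integral $\int F_w(z,\kappa(z))\,d\nu$ is convex in $\kappa$ and affine in $w$, and its maximum over $w$ equals
\[
A_\nu+B_\nu+V_\nu+h^2\int|\kappa|^2\,d\nu .
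\]
By the minimax theorem it has a saddle point $(\kappa,w)$, with value at most $Ch^2$.
At the saddle point, $\kappa=\kappa^w$ on the support of $\nu$.

If the entries of $w$ change by at most $h^4/M$, each linear coefficient of $F_w(z,\cdot)$ changes by at most $2h^4/M$.
By strong convexity, $\kappa^w(z)$ then moves by at most $h^2$ in the $\ell_1$ norm, and $A_\nu+B_\nu+V_\nu$ changes by at most $6h^2$.
We can therefore take $w$ from a grid as well.
Counting the possible sites and grid points gives the following statement.

\medskip\noindent
(I) {\it There is a family $\mathcal{Q}$ of quantizers with $\log|\mathcal{Q}|\le CM\log(1/h)$ such that, for every $\nu$ as above, some member satisfies $A_\nu+B_\nu+V_\nu\le Ch^2$.}
\medskip

When $\nu$ is unknown, we apply (I) to its empirical version $\hat\nu$ from $n$ samples.
The quantity $A_\nu$ is a maximum of $2^{KM}$ integrals of functions bounded by $2$, and the integrands of $B_\nu$ and $V_\nu$ lie in $[0,2]$.
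We use Hoeffding's inequality for $A_\nu$ and $B_\nu$, the multiplicative Chernoff bound for $V_\nu$, and a union bound.
With high probability, every member of $\mathcal{Q}$ then satisfies
\[
A_\nu+B_\nu\le A_{\hat\nu}+B_{\hat\nu}+C\sqrt{\frac{M\log(1/h)}n},\qquad
V_\nu\le2V_{\hat\nu}+\frac{CM\log(1/h)}n .
\]
Thus, if $\varepsilon\le h\le\sqrt\varepsilon$ and $n\ge M\log(1/h)/\varepsilon^2$, the selected quantizer has
\begin{equation}
\label{eq:select}
A_\nu+B_\nu\le C\varepsilon,\qquad V_\nu\le Ch^2 .
\end{equation}

Next, we construct the preliminary predictor that will be rounded.
The construction follows the game-based method of~\cite{OKK,HTY}, with the confidence sets that Noarov and Roth used to remove randomness~\cite{NR}.
Write $\rho_x=\Pr(X=x)$, $\mu_x=\E[Y\mid X=x]$ and $\Lambda=\log n$.
Let $N_x$ be the number of occurrences of $x$ in a first batch, and let $\hat\mu_x$ be their mean label (any point of $\Delta$ if $N_x=0$).
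With high probability, for all $x$,
\begin{equation}
\label{eq:first}
|\hat\mu_x-\mu_x|\le r_x\equiv C\sqrt{\frac{\Lambda}{1+N_x}},\qquad
\rho_x\le\frac{2(N_x+8\Lambda)}n .
\end{equation}
The first bound is Hoeffding's inequality at the at most $n$ observed points, conditionally on the features.
The second is the Chernoff bound at the at most $n$ points with $n\rho_x\ge16\Lambda$.
At all other points the respective bounds are trivial.
We fix a first batch that satisfies Eq~(\ref{eq:first}).
In particular,
\begin{equation}
\label{eq:atoms}
\sum_x\rho_x^2r_x^2\le\max_x\rho_xr_x^2\le C\Lambda^2/n .
\end{equation}

Let $\Phi=-\Phi$ be a finite family of maps $\varphi:\mathcal{X}\times\Delta\to[-1,1]^K$, which may depend on the first batch.
We run exponential weights on $\Phi$ along a second batch $(X_t,Y_t)_{t\le n}$.
Let $\varphi_t$ be the weighted average of the maps before step $t$, and let $I_x=\{y\in\Delta:|y-\hat\mu_x|\le r_x\}$.
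Fix a finite $(1/n)$-net of $I_x$ in the $\ell_1$ norm.
For each $y\in I_x$, its nearest net point $z$ satisfies $\langle\varphi_t(x,z),y-z\rangle\le1/n$.
By the minimax theorem, there is a distribution $\zeta_t(x)$ on the net with
\[
\E_{z\sim\zeta_t(x)}\langle\varphi_t(x,z),y-z\rangle\le1/n\qquad\text{for all }y\in I_x .
\]
At step $t$, the map $\varphi$ receives the payoff $\E_{z\sim\zeta_t(X_t)}\langle\varphi(X_t,z),Y_t-z\rangle\in[-2,2]$.
Because $\mu_x\in I_x$, the payoff of $\varphi_t$ has conditional mean at most $1/n$.
The total payoff of every $\varphi$ exceeds that of the sequence $(\varphi_t)$ by at most $C\sqrt{n\log|\Phi|}$~\cite[Chapter 2]{CL}.
Let $Z$ be drawn from $n^{-1}\sum_t\zeta_t(X)$.
Azuma's inequality, applied to each $\varphi$ and to the sequence $(\varphi_t)$, shows that with high probability
\begin{equation}
\label{eq:pilot}
\max_{\varphi\in\Phi}\big|\E\langle\varphi(X,Z),Y-Z\rangle\big|\le C\sqrt{\log(2|\Phi|)/n} .
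\end{equation}

We can also draw a value $z(x)$ from this distribution once for each $x$, independently, and keep it.
The contribution of $x$ to a test is then at most $2\sqrt K\rho_xr_x$ in absolute value.
By Eq~(\ref{eq:atoms}) and Hoeffding's inequality, the resulting deterministic predictor satisfies, with high probability,
\begin{equation}
\label{eq:pilotdet}
\max_{\varphi\in\Phi}\big|\E\langle\varphi(X,z(X)),Y-z(X)\rangle\big|\le C\Lambda\sqrt{\log(2|\Phi|)/n},
\qquad |z(x)-\mu_x|\le2r_x .
\end{equation}

We now combine the two constructions on a set $S\subset\mathcal{X}$.
Let $\Phi$ consist of the maps
\[
\one_S(x)\,g(x)\quad(g\in G),\qquad
\one_S(x)\sum_j\kappa_j(z)\omega_j\quad\big((m,\kappa)\in\mathcal{Q},\ \omega_j\in\{-1,1\}^K\big),
\]
so that $\log|\Phi|\le C(L+M\log(1/h))$.
Suppose that $Z$ passes these tests with error $C\varepsilon$.
Let $\nu(\cdot)=\Pr(X\in S,\ Z\in\cdot)$, and use a third batch to select a quantizer that satisfies Eq~(\ref{eq:select}).
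Draw $J$ from $\kappa(Z)$.
Splitting $Y-m_J$ into $Y-Z$ and $Z-m_J$ gives
\begin{eqnarray}
\sum_j\big\|\E[\one_S(X)\one_{J=j}(Y-m_j)]\big\|_1&\le&C\varepsilon+A_\nu\ \le\ C\varepsilon,\label{eq:calS}\\
\max_{g\in G}\big|\E[\one_S(X)\langle g(X),Y-m_J\rangle]\big|&\le&C\varepsilon+B_\nu\ \le\ C\varepsilon.\label{eq:maS}
\end{eqnarray}
Take $S=\mathcal{X}$, $h=\sqrt\varepsilon$ and $n=\lceil(L+M\log(1/h))/\varepsilon^2\rceil$, and obtain $Z$ from Eq~(\ref{eq:pilot}).
The left sides above bound $\ECE(P)$ and $\MA(P)$ for $P=m_J$, because merging equal sites can only reduce the calibration error.
This proves the upper bound in Eq~(\ref{eq:rand}), with a predictor that takes at most $C\varepsilon^{-d/2}$ values.

We turn to deterministic predictors and take $n=\lceil CD\varepsilon^{-2}\log^3(L/\varepsilon)\rceil$.
Suppose first that $L\ge\varepsilon^{-d}$.
Let $j(z)$ index the point nearest to $z$ in an $\varepsilon$-net of $\Delta$ of size at most $C\varepsilon^{-d}$.
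Apply Eq~(\ref{eq:pilotdet}) to $G$ and to all maps $z\mapsto\omega_{j(z)}$ with $\omega_j\in\{-1,1\}^K$.
Here $\log|\Phi|\le CL$, so rounding $z(x)$ to the net makes both errors at most $C\varepsilon$.

From now on, suppose that $L<\varepsilon^{-d}$, and put
\[
h=\min\big\{\sqrt\varepsilon,\ (\varepsilon^2/L)^{1/(d+2)}\big\}\in[\varepsilon,\sqrt\varepsilon].
\]
Then $M\le CD$ and $\Lambda^2(L+M\log(1/h))\le\varepsilon^2n$.
We treat separately the rare points $S=\{x:N_x<\Lambda/h^2\}$ and the frequent points $\mathcal{X}\setminus S$.
By the triangle inequality, each error is at most the sum of the contributions of these two sets.

On $S$, we obtain Eq~(\ref{eq:calS}) and Eq~(\ref{eq:maS}) with $Z=z(X)$ from Eq~(\ref{eq:pilotdet}).
We then draw $J(x)$ from $\kappa(z(x))$ once for each $x\in S$, independently, and predict $m_{J(x)}$.
Put $\xi_x=\rho_x(\mu_x-m_{J(x)})$.
Eq~(\ref{eq:first}) gives $\rho_x\le18\Lambda/(nh^2)$ on $S$.
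Hence, with expectation taken over these draws,
\[
\E\sum_{x\in S}|\xi_x|^2\le8\sum_x\rho_x^2r_x^2+2V_\nu\max_{x\in S}\rho_x\le\frac{C\Lambda^2}n .
\]
Independence and the Cauchy--Schwarz inequality yield
\[
\E\sum_j\Big\|\sum_{x\in S}\big(\one_{J(x)=j}\,\xi_x-\E[\one_{J(x)=j}\,\xi_x]\big)\Big\|_1
\le\Big(KM\,\E\sum_{x\in S}|\xi_x|^2\Big)^{1/2}\le C\varepsilon .
\]
Since $|\langle g(x),\xi_x\rangle|\le\sqrt K|\xi_x|$ for every $g$, symmetrization and the maximal inequality for finitely many Rademacher sums yield
\[
\E\max_{g\in G}\Big|\sum_{x\in S}\langle g(x),\xi_x-\E\xi_x\rangle\Big|
\le C\Big(L\,\E\sum_{x\in S}|\xi_x|^2\Big)^{1/2}\le C\varepsilon .
\]
By Markov's inequality, Eq~(\ref{eq:calS}) and Eq~(\ref{eq:maS}) remain valid with high probability after the draws are fixed.

The frequent points are too heavy for independent draws, but their means are known: $r_x\le Ch$ outside $S$.
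We remove them in successive groups $T_1,T_2,\dots$, and each group receives one prediction.
Put
\[
\lambda=\varepsilon/h^2\ge1,\qquad \eta=L/\varepsilon .
\]
Our choices of $M$, $h$ and $n$ imply
\begin{equation}
\label{eq:param}
36K\eta/M\le Lh^d/\varepsilon\le\lambda,\qquad \eta\le\varepsilon n .
\end{equation}
We use two new batches whose sizes are independent Poisson variables of mean $n$.
Both sizes are at most $2n$ with high probability.
In such batches, the data at different points $x$ are independent.
We inspect the data at $x$ only after $x$ has been placed in a group, so the data in a new group are independent of all earlier choices.

At step $t$, give $g\in G$ a probability $\pi_t(g)$ proportional to $\exp(\eta\sum_{i<t}\hat u_i(g))$, where $\hat u_i$ is defined below.
Let $a_t(x)$ be the orthogonal projection of $\sum_g\pi_t(g)g(x)$ onto $H$.
Assign each remaining frequent point $x$ to an index $j$ with
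\begin{equation}
\label{eq:class}
\big|\hat\mu_x+a_t(x)/(2\lambda)-c_j\big|\le h .
\end{equation}
Consider the class with the largest total count $\sum N_x$.
If its count is at most $n/M$, let $T_t$ be the whole class.
Otherwise, let $T_t$ be a single point of the class with $N_x\ge n/M$ or, if there is none, a subset with count between $n/M$ and $2n/M$.
Each step removes at least a fraction $1/M$ of the remaining count, so there are at most $M\Lambda+1$ steps.
Write $p_t=\Pr(X\in T_t)$.
Frequent points have $\rho_x\le18N_x/n$, and hence $p_t\le36/M$ unless $T_t$ is a single point.

On $T_t$, we predict the mean label $\hat y_t$ of the samples of the first Poisson batch that fall in $T_t$ (any point of $\Delta$ if there are none).
From the second Poisson batch $(X_i,Y_i)$ we compute
\[
\hat u_t(g)=\frac1n\sum_{i:\,X_i\in T_t}\langle g(X_i),Y_i-\hat y_t\rangle .
\]
Given the past and $\hat y_t$, its mean is
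\[
u_t(g)=\sum_{x\in T_t}\rho_x\langle g(x),\mu_x-\hat y_t\rangle ,
\]
which is the contribution of $T_t$ to the test $g$.

The contribution of $T_t$ to the calibration error is at most $\delta_t=p_t\|\hat y_t-\E[Y\mid X\in T_t]\|_1$.
An empirical mean of $k\ge0$ labels has mean squared $\ell_1$ error at most $2K/(1+k)$.
Moreover, $\E[1/(1+k)]\le1/(np_t)$ when $k$ is Poisson with mean $np_t$.
The conditional mean of $\delta_t^2$ is therefore at most $2Kp_t/n$, and
\begin{equation}
\label{eq:delta}
\E\sum_t\delta_t^2\le\frac{2K}n,\qquad
\E\sum_t\delta_t\le\sqrt{\frac{2K(M\Lambda+1)}n}\le C\varepsilon .
\end{equation}

It remains to bound $\sum_tu_t(g)$.
Let $\Cov_t(f,f')$ be the mean inner product of the centered vectors $f(X)$ and $f'(X)$ given $X\in T_t$, and let $s_t^2=\Cov_t(\mu,\mu)$.
By Eq~(\ref{eq:class}), the function $\mu+a_t/(2\lambda)$ stays within $Ch$ of one point on $T_t$.
Expanding its variance gives
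\begin{equation}
\label{eq:cov}
\Cov_t(a_t,\mu)+\lambda s_t^2\le\lambda\,\Cov_t\Big(\mu+\frac{a_t}{2\lambda},\ \mu+\frac{a_t}{2\lambda}\Big)\le C\lambda h^2=C\varepsilon .
\end{equation}
We also have $|u_t(g)-p_t\Cov_t(g,\mu)|\le\delta_t$ and $|\Cov_t(g,\mu)|\le\sqrt Ks_t$.
A single point has $s_t=0$, so in all cases
\[
\sum_g\pi_t(g)u_t(g)\le p_t\Cov_t(a_t,\mu)+\delta_t,\qquad
\frac12\max_gu_t(g)^2\le\frac{36K}Mp_ts_t^2+\delta_t^2 .
\]
Hoeffding's lemma, Eq~(\ref{eq:param}) and Eq~(\ref{eq:cov}) now give
\begin{eqnarray}
\frac1\eta\log\sum_g\pi_t(g)e^{\eta u_t(g)}
&\le&p_t\big(\Cov_t(a_t,\mu)+\lambda s_t^2\big)+\delta_t+\eta\delta_t^2\nonumber\\
&\le&C\varepsilon p_t+\delta_t+\eta\delta_t^2 .\label{eq:step}
\end{eqnarray}
The exponential formula for Poisson sums, with $e^v\le1+v+v^2$ for $|v|\le1$, gives
\begin{equation}
\label{eq:poisson}
\E\big[e^{\pm\eta(\hat u_t(g)-u_t(g))}\ \big|\ \text{the past},\ \hat y_t\big]\le e^{4\eta^2p_t/n}\le e^{4\eta\varepsilon p_t}.
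\end{equation}

Consider the potential $\eta^{-1}\log\sum_g\exp(\eta\sum_{i\le t}\hat u_i(g))$.
Its initial value is at most $L/\eta=\varepsilon$.
By Jensen's inequality and Eq~(\ref{eq:poisson}), its conditional mean increment exceeds the left side of Eq~(\ref{eq:step}) by at most $4\varepsilon p_t$.
Summing and using Eq~(\ref{eq:delta}), we obtain $\E\max_g\sum_t\hat u_t(g)\le C\varepsilon$.
Since $\sum_tp_t\le1$, Eq~(\ref{eq:poisson}) also gives $\E\exp(\eta\sum_t(u_t(g)-\hat u_t(g)))\le e^{4\eta\varepsilon}$ for each $g$.
Consequently $\E\max_g\sum_t(u_t(g)-\hat u_t(g))\le L/\eta+4\varepsilon$, and
\[
\E\max_{g\in G}\sum_tu_t(g)\le C\varepsilon .
\]
This maximum is nonnegative because $G=-G$.
Markov's inequality, applied to it and to $\sum_t\delta_t$, shows that with high probability the frequent points contribute at most $C\varepsilon$ to each error.
The upper bound in Eq~(\ref{eq:det}) follows.

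\section*{Results and Discussion}

We now show that no learner can use substantially fewer samples.
All three lower bounds come from one family of distributions, analyzed by Assouad's method~\cite{Ts}.
Let $X$ be uniform on $\{1,\dots,N\}$, let $v_1,\dots,v_N\in\Delta$ have all coordinates at least $1/(2K)$, and put
\[
\mu_i=v_i+\gamma\sigma_i(e_1-e_2),\qquad \gamma=8\varepsilon,
\]
where $\sigma_1,\dots,\sigma_N$ are independent uniform signs.

\medskip\noindent
(II) {\it Let $N\ge640$ and $n\le cN/\varepsilon^2$.
Suppose that real numbers $\beta_i$ and a nonnegative matrix $(\tau_{ji})$ with $\sum_i\tau_{ji}=1$ are computed from $n$ samples, possibly with additional randomness.
Then the probability that both
\begin{equation}
\label{eq:event}
\sum_i\tau_{ii}\ge\frac N2\qquad\text{and}\qquad
\Xi\equiv\sum_i\Big|\beta_i+\frac\gamma N\sum_j\tau_{ji}\sigma_j\Big|\le\varepsilon
\end{equation}
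hold is at most $1/5$.}
\medskip

To prove this, note that the signs remain independent given the sample.
Let $\theta_i$ be their conditional means.
Flipping one sign changes the law of one observation by at most $32K\gamma^2/N$ in Kullback--Leibler divergence.
The quantity $\E|\theta_i|$ is the total variation distance between the laws of the sample given $\sigma_i=1$ and given $\sigma_i=-1$.
By convexity and Pinsker's inequality, it is at most $(16Kn\gamma^2/N)^{1/2}\le1/40$ for small $c$.
Thus $\sum_i|\theta_i|\le N/4$ with probability at least $9/10$.

Condition on such a sample and on an output with $\sum_i\tau_{ii}\ge N/2$.
For real $u$ and $v\ge0$, we have $\E|u+v\sigma_i|\ge(1-|\theta_i|)v$.
Therefore
\[
\E\,\Xi\ge\frac\gamma N\sum_i\tau_{ii}(1-|\theta_i|)\ge\frac\gamma4=2\varepsilon .
\]
Flipping one sign changes $\Xi$ by at most $2\gamma/N$, so the Efron--Stein inequality bounds its variance by $\gamma^2/N$.
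Chebyshev's inequality gives $\Pr(\Xi\le\varepsilon)\le64/N\le1/10$, which proves (II).

To connect (II) with calibration, choose the $v_i$ at mutual distances at least $s$.
This is possible whenever $N\le cs^{-d}$.
Let $U_1,\dots,U_N$ be their Voronoi cells, with ties broken arbitrarily.
For a predictor $P$, set
\[
\tau_{ji}=\Pr(P\in U_i\mid X=j),\qquad \beta_i=\E\big[\one_{P\in U_i}\langle e_1,v_X-P\rangle\big].
\]
These numbers are determined by the predictor, and
\[
\Xi=\sum_i\big|\E[\one_{P\in U_i}\langle e_1,Y-P\rangle]\big|\le\ECE(P).
\]
A learner therefore needs $cN/\varepsilon^2$ samples whenever success forces both $\ECE(P)\le\varepsilon$ and
\begin{equation}
\label{eq:local}
\Pr\big(|P-v_X|\ge s/2\big)\le1/2 .
\end{equation}
We consider three choices of tests: (i) a single test, (ii) all sign patterns, and (iii) Hadamard patterns on blocks.

For (i), take $g(i)=v_i$.
This extends the example that Gibbs and Tibshirani used for $K=2$~\cite{GT}.
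A successful predictor satisfies
\[
\E|v_X-P|^2=\E\langle v_X-P,Y-P\rangle+\E\langle v_X-P,v_X-\mu_X\rangle
\le\MA(P)+\ECE(P)+2\gamma\le18\varepsilon .
\]
Hence Eq~(\ref{eq:local}) holds with $s=17\sqrt\varepsilon$, and we can take $N\ge c\varepsilon^{-d/2}$.
This gives $n_{\rm rand}\ge c\varepsilon^{-(K+3)/2}$.
Eq~(\ref{eq:local}) also forces $P$ to visit at least $N/2$ cells, so the number of values used by our randomized predictor is optimal up to a constant.

For (ii), take $N=\lfloor L/\log2\rfloor$ and any admissible $v_i$, and let $G$ consist of the maps $i\mapsto\omega_ie_1$ with $\omega\in\{-1,1\}^N$.
Then $\MA(P)=\Xi$, where now $\tau$ is the identity matrix and $\beta_i=\langle e_1,v_i-\E[P\mid X=i]\rangle/N$.
Statement (II) gives the familiar bound $n_{\rm rand}\ge cL/\varepsilon^2$ if $N\ge640$.
For smaller $N$, this bound follows from (i).
The proof of Eq~(\ref{eq:rand}) is complete.

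For (iii), the predictor is deterministic.
We may assume that $L\le\varepsilon^{-d}$, since otherwise the middle term of $D$ is at most $L$.
Split the features into $R=\lfloor L/(3\log(1/\varepsilon))\rfloor\ge1$ blocks of size $k$, where $k$ is a power of two.
A test is specified by one of the $K$ coordinates and, in each block, by a signed row of the $k\times k$ Hadamard matrix.
It equals that row in the chosen coordinate and vanishes in the others.
Thus $|G|\le K(2k)^R$.
Orthogonal tests of this kind also appear in lower bounds for online multicalibration~\cite{CLNR2}.

By Parseval's identity, each $u\in\mathbb{R}^k$ has inner product at least $|u|\ge\|u\|_1/\sqrt k$ with some signed row.
Applying this in each block and each coordinate, we find that $\MA(P)\le\varepsilon$ implies
\[
\frac1N\sum_i\|\mu_i-P(i)\|_1\le K\sqrt k\,\varepsilon .
\]
This is the step that uses determinism; for a randomized predictor, the tests constrain only $\E[P\mid X=i]$.
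Because $\|\mu_i-v_i\|_1=16\varepsilon$, Eq~(\ref{eq:local}) holds with $s=4(K+16)\sqrt k\,\varepsilon$.

The packing condition $N=Rk\le cs^{-d}$ becomes $Rk^{(d+2)/2}\le c'\varepsilon^{-d}$ for a small constant $c'$.
It holds for $k=1$ when $\varepsilon$ is small, and we take the largest admissible power of two.
Then $k\le\varepsilon^{-2}$, so $\log|G|\le3R\log(1/\varepsilon)\le L$.
Furthermore,
\[
N\ge c\Big(\frac R{\varepsilon^2}\Big)^{d/(d+2)}\ge\frac c{\log(1/\varepsilon)}\Big(\frac L{\varepsilon^2}\Big)^{d/(d+2)} .
\]
Together with $n_{\rm det}\ge n_{\rm rand}$, this completes the proof of Eq~(\ref{eq:det}).

The exponent $(K+3)/2$ is also optimal for calibrated omniprediction.
Given finitely many losses $\ell$ with values in $[-1,1]$ and finitely many comparison rules $f$, take the tests $x\mapsto(\ell(f(x),e_k))_{k\le K}$.
A user who best responds to $P$ has excess loss at most $\MA(P)+\ECE(P)$~\cite{GHKRW,HTY}, so the upper bound in Eq~(\ref{eq:rand}) applies.
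Conversely, in (i), the single requirement $\E|Y-P|^2\le\E|Y-v_X|^2+\varepsilon$ gives $\E|v_X-P|^2\le\varepsilon+4\gamma=33\varepsilon$.
This again implies Eq~(\ref{eq:local}) with $s=17\sqrt\varepsilon$.
A calibrated predictor therefore needs $c\varepsilon^{-(K+3)/2}$ samples to compete with even one rule under one loss.

\section*{Conclusions}

Eq~(\ref{eq:rand}) and Eq~(\ref{eq:det}) determine the sample complexity of calibrated multiaccuracy for every fixed number of labels, up to logarithmic factors.
The improvement over the exponent $K+1$ comes from Eq~(\ref{eq:twoway}): a rounding that moves predictions by about $h$ can be exactly calibrated and have bias only of order $h^2$.
For binary labels, the error attained from $n$ samples is at most $C\big((\log n/n)^{2/5}+\sqrt{L/n}\big)$.
The lower bound of Gibbs and Tibshirani thus has the correct exponent.

Randomized predictions are necessary for this rate.
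With binary labels and polynomially many tests in $1/\varepsilon$, deterministic predictors need about $\varepsilon^{-8/3}$ samples, compared with $\varepsilon^{-5/2}$.
For general $K$ and $L=\varepsilon^{-(K-1)/2}$, the two sample complexities differ by a factor of about $\varepsilon^{-(K-1)/(K+1)}$.
In this respect calibrated multiaccuracy differs from binary omniprediction and multicalibration, although it lies between them.

Our bounds concern samples only.
The constants depend on $K$, and the learners search an exponentially large family of quantizers.
Whether the same guarantees can be achieved in polynomial time, and what the optimal rate is for adversarial sequences, are not settled here.

\end{document}
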